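# FINDING COMMON ZEROS VIA RESOLVENTS WITH ARBITRARILY VARYING PARAMETERS: A SHARP $(\log\log n)^2$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic and barycentric proximal methods are considered for finding a common zero, assumed to exist, of $m\ge2$ maximal monotone operators in an infinite-dimensional Hilbert space. The proximal parameters may vary arbitrarily between a nonincreasing lower bound $\alpha_n$ and a nondecreasing upper bound $\beta_n$. We determine all such bounds that guarantee weak convergence. If the operators share one parameter at each iteration, convergence is guaranteed if and only if $\inf\alpha_n>0$ or $\beta_n/\alpha_n=O((\log\log n)^2)$. If each operator has its own parameter, the condition is $\inf\alpha_n>0$. If the parameter is shared and the domains satisfy an interiority condition, it is $\sum\alpha_n^2=+\infty$.

**Keywords:** Alternating resolvents; Barycentric proximal method; Common zero problem; Monotone operator; Proximal parameter; Weak convergence.

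## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $m\ge 2$, and let $A_1,\dots,A_m\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone operators. We study the problem

$$\text{Find } x\in S=\bigcap_{i=1}^m A_i^{-1}(0), \tag{1.1}$$

under the standing assumption that $S\neq\varnothing$. The two standard methods compose or average the resolvents $J_{\gamma A_i}=(\mathrm{Id}+\gamma A_i)^{-1}$.

**Algorithm 1.1** Starting from $x_0\in\mathcal H$, iterate

$$(\forall n\in\mathbb N)\quad x_{n+1}=x_n+\lambda_n(T_nx_n+e_n-x_n), \tag{1.2}$$

where $\lambda_n\in\,]0,1]$, $\inf_n\lambda_n>0$, and $\sum_n\|e_n\|<+\infty$. The *cyclic form* and the *barycentric form* use, respectively,

$$T_n=J_{\gamma_{1,n}A_1}\cdots J_{\gamma_{m,n}A_m}\qquad\text{and}\qquad T_n=\frac1m\sum_{i=1}^mJ_{\gamma_{i,n}A_i}, \tag{1.3}$$

with parameters $\gamma_{i,n}\in\,]0,+\infty[$. The parameters are *shared* if $\gamma_{i,n}=\gamma_n$ does not depend on $i$.

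Combettes [8, Corollary 4.3], extending results of [3, 15], proved the weak convergence of a block-iterative method that contains the barycentric form and the unrelaxed cyclic form. His parameters may vary in any manner, provided they stay away from zero. For a single operator he also allowed them to vanish [8, Corollary 4.5]. This extends the theorem of Brézis and Lions [7, Proposition 8], by which $\sum\gamma_n^2=+\infty$ suffices for the iteration $x_{n+1}=J_{\gamma_nA}x_n$.

These two corollaries raise a question: with several operators, how small can the parameters be if nothing is assumed except their size? The single-operator theory is surveyed in [9] and has recently been extended in [10]. For several operators, vanishing parameters appear in Passty's theorem on the convergence of averages of the iterates [16] and in methods for convex functions such as [1]. To our knowledge, the question has not been addressed. Here is our answer.

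**Theorem 1.2** *Suppose that $\mathcal H$ is infinite-dimensional, and fix $m\geq2$ and one of the two forms of Algorithm 1.1. Let $(\alpha_n)_{n\in\mathbb N}$ be nonincreasing and $(\beta_n)_{n\in\mathbb N}$ nondecreasing in $]0,+\infty[$, with $\alpha_0\le\beta_0$. Say that convergence is guaranteed if, for all maximal monotone operators with $S\ne\varnothing$ and all parameters such that*

$$(\forall i\in\{1,\dots,m\})(\forall n\in\mathbb N)\quad\alpha_n\le\gamma_{i,n}\le\beta_n, \tag{1.4}$$

*every orbit converges weakly to a point in $S$. Then:*

*(i) Convergence is guaranteed if and only if $\inf_n\alpha_n>0$.*

*(ii) For shared parameters, convergence is guaranteed if and only if*

$$\inf_{n\in\mathbb N}\alpha_n>0\qquad\text{or}\qquad\frac{\beta_n}{\alpha_n}=O\big((\log\log n)^2\big). \tag{1.5}$$

*(iii) For shared parameters and operators such that*

$$\operatorname{dom}A_1\cap\bigcap_{i=2}^m\operatorname{int}\operatorname{dom}A_i\ne\varnothing, \tag{1.6}$$

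*convergence is guaranteed if and only if $\sum_n\alpha_n^2=+\infty$.*

*In each case the condition is already necessary when $\lambda_n\equiv1$ and $e_n\equiv0$.*

Item (i) shows that the hypothesis of [8, Corollary 4.3] is optimal among bounds of type (1.4). Item (ii) is the main result. It shows that bounded shared parameters may oscillate arbitrarily above $c/(\log\log n)^2$, for any $c>0$. No nonincreasing lower bound with $\varliminf\alpha_n(\log\log n)^2=0$ has this property. Divergence occurs even when each proximal step for one operator is followed by the projection onto a fixed hyperplane through one of its zeros. Note that the theorem classifies bounds, not individual parameter sequences.

Section 2 collects preliminary facts and section 3 contains the convergence theorems. In section 4 we construct divergent orbits with shared parameters. Section 5 treats operator-dependent parameters and completes the proof of Theorem 1.2.

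## 2 Preliminary results

### 2.1 Notation and monotone operators

The scalar product is $\langle\cdot\mid\cdot\rangle$, weak convergence is written $\rightharpoonup$, and $\operatorname{gr}A$ is the graph of $A$. The projector onto a closed subspace $V$ is $P_V$. It equals $J_{\gamma N_V}$ for every $\gamma>0$, where $N_V$ is the normal cone operator. Dots denote derivatives in time. Recall that every monotone operator has a maximal monotone extension.

**Lemma 2.1** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone.*

*(i) [4] $J_A$ is defined on $\mathcal H$, and $\|J_Ax-J_Ay\|^2+\|(x-J_Ax)-(y-J_Ay)\|^2\le\|x-y\|^2$ for all $x,y$.*

*(ii) [4] $\operatorname{gr}A$ is sequentially weakly-strongly closed, and $A$ is locally bounded on $\operatorname{int}\operatorname{dom}A$.*

*(iii) [6, Théorème 3.1] If $v_0\in Ay_0$, there is a $\|v_0\|$-Lipschitz curve $y\colon[0,+\infty[\,\to\mathcal H$ with $y(0)=y_0$ and $-\dot y(t)\in Ay(t)$ almost everywhere.*

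*(iv) [17] If (1.6) holds, then $A_1+\cdots+A_m$ is maximal monotone.*

### 2.2 Orbits of Algorithm 1.1

In the evaluation of $T_nx_n$, let $y_{i,n}$ be the value of the $i$th resolvent and let $y_{i,n}+d_{i,n}$ be its argument. Set $\omega=1$ in the cyclic form and $\omega=1/m$ in the barycentric form. Then

$$\frac{d_{i,n}}{\gamma_{i,n}}\in A_iy_{i,n},\qquad T_nx_n=x_n-\omega\sum_{j=1}^md_{j,n},\qquad\|x_n-y_{i,n}\|\le\sum_{j=1}^m\|d_{j,n}\|. \tag{2.1}$$

The next two lemmas are standard.

**Lemma 2.2** *Suppose that $e_n\equiv0$.*

*(i) For every $z\in S$, $(\|x_n-z\|)_{n\in\mathbb N}$ is nonincreasing. Moreover, $\sum_n\sum_i\|d_{i,n}\|^2<+\infty$.*

*(ii) If all weak cluster points of $(x_n)_{n\in\mathbb N}$ lie in $S$, then it converges weakly to a point in $S$. This is the case if $\inf_{i,n}\gamma_{i,n}>0$.*

*Proof.* Lemma 2.1(i) and the convexity of $\|\cdot\|^2$ give $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\omega\lambda_n\sum_i\|d_{i,n}\|^2$, hence (i). The first claim in (ii) is the usual criterion for Fejér monotone sequences [8, Lemma 2.8(ii)]. The second follows from (i), (2.1), and Lemma 2.1(ii). $\square$

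**Lemma 2.3** *Fix the operators, parameters, and relaxations. Suppose that, for every $k\in\mathbb N$, each error-free orbit started at index $k$ converges weakly to a point in $S$. Then so does every orbit of Algorithm 1.1.*

*Proof.* Let $z_k\in S$ be the weak limit of the error-free orbit started from $x_k$ at index $k$. By nonexpansivity, this orbit stays within $\sum_{n\ge k}\|e_n\|$ of $(x_n)_{n\ge k}$. Every weak cluster point of $(x_n)_{n\in\mathbb N}$ is therefore the strong limit of $(z_k)_{k\in\mathbb N}$, and $S$ is closed. $\square$

Our sufficient conditions are preserved when finitely many indices are deleted. We may thus take $e_n\equiv0$ in all convergence proofs.

## 3 Convergence with shared parameters

### 3.1 Comparison estimates

Suppose that the parameters are shared, that $\sum_n\gamma_n^2=+\infty$, and that $e_n\equiv0$. Set

$$u_{i,n}=d_{i,n}/\gamma_n\in A_iy_{i,n},\qquad\rho_n=\sum_{i=1}^m\|u_{i,n}\|,\qquad t_n=\omega\sum_{k<n}\lambda_k\gamma_k .$$

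Then $t_n\to+\infty$. For $t\in[t_n,t_{n+1}[$, let $\gamma(t)$, $\rho(t)$, $y_i(t)$, $u_i(t)$ be the corresponding terms of index $n$, and let $x(t)=x_n-(t-t_n)\sum_iu_{i,n}$. By (2.1), $x(\cdot)$ is continuous and, with $\dot x$ the right derivative,

$$\dot x(t)=-\sum_{i=1}^mu_i(t)\qquad\text{and}\qquad\|x(t)-y_i(t)\|\le2\gamma(t)\rho(t). \tag{3.1}$$

Put $D=\gamma\rho^2$. Lemma 2.2(i) shows that $D$ is integrable and that, as $t\to+\infty$,

$$\gamma(t)\rho(t)\to0\qquad\text{and}\qquad E(t)=\int_t^{+\infty}D\to0. \tag{3.2}$$

Let $y\in\mathcal H$ and $(p_i,v_i)\in\operatorname{gr}A_i$ satisfy $\max_i\|y-p_i\|\le\varepsilon$. Adding the inequalities $\langle y_i(t)-p_i\mid u_i(t)-v_i\rangle\ge0$ and using (3.1), we obtain

$$\Big\langle x(t)-y\ \Big|\ \dot x(t)+\sum_iv_i\Big\rangle\le\big(2\gamma(t)\rho(t)+\varepsilon\big)\Big(\rho(t)+\sum_i\|v_i\|\Big). \tag{3.3}$$

Item (iii) below compares the orbit with a time shift of itself, in the spirit of Kobayashi's comparison of two discretizations [13]. Its factor $\sqrt R$ is responsible for the square in (1.5).

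**Lemma 3.1** *(i) If $b_n\to+\infty$ and $\rho(b_n)\to0$, then all weak cluster points of $(x(b_n))_{n\in\mathbb N}$ lie in $S$.*

*Moreover, there is a constant $c$, depending only on the orbit, such that the following hold whenever $\sup_{[0,\tau]}\gamma\le R\inf_{[0,\tau]}\gamma$ and $0\le s\le t\le\tau$.*

*(ii) For every $a\in[0,\tau]$,*
$$\|x(t)-x(a)\|^2\le\|x(s)-x(a)\|^2+c\big(R(t-s)\rho(a)+E(s)\big).$$

*(iii) For every $h\in[0,\tau-t]$,*
$$\|x(t+h)-x(t)\|^2\le\|x(s+h)-x(s)\|^2+c\sqrt R\int_s^{t+h}D.$$

*Proof.* (i): We have $x(b_n)-y_i(b_n)\to0$ and $u_i(b_n)\to0$, so Lemma 2.1(ii) applies.

(ii)–(iii): For $a,b\in[0,\tau]$, (3.3) gives $\langle x(b)-x(a)\mid\dot x(b)-\dot x(a)\rangle\le2\Delta(a,b)$, where

$$\Delta(a,b)=D(a)+D(b)+\big(\gamma(a)+\gamma(b)\big)\rho(a)\rho(b).$$

With $\zeta=\sup\gamma\rho<+\infty$, we have the two bounds

$$\Delta(a,b)\le3R\zeta\rho(a)+D(b)\qquad\text{and}\qquad\Delta(a,b)\le2\sqrt R\,\big(D(a)+D(b)\big).$$

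The second uses $\gamma(a)+\gamma(b)\le2\sqrt{R\gamma(a)\gamma(b)}$. To get (ii), integrate over $b\in[s,t]$ using the first bound, the boundedness of $x(\cdot)$, and $\|\dot x(a)\|\le\rho(a)$. To get (iii), take $a=b+h$ and integrate using the second. $\square$

### 3.2 Main result

**Theorem 3.2** *Suppose that the parameters are shared and that*

$$R_n=\frac{\max_{k\le n}\gamma_k}{\min_{k\le n}\gamma_k}=O\big((\log\log n)^2\big). \tag{3.4}$$

*Then every orbit of Algorithm 1.1 converges weakly to a point in $S$.*

*Proof.* Since $\gamma_k\ge\gamma_0/R_n$ for $k\le n$, we have $\sum_n\gamma_n^2=+\infty$, and $t_n\ge\sqrt n$ for large $n$. Take $n$ large and write $\tau=t_n$, $R=R_n$, and $E=E(\tau/2)$. The constants implied below do not depend on $n$.

Set $L_j=(\log\tau)^{9^j}$ and let $K$ be the largest integer with $L_K\le\tau/2$. Then $K\sim\log\log\tau/\log9$, so (3.4) gives

$$\sqrt R=O(K). \tag{3.5}$$

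The $K$ intervals $[\tau-L_{j+1},\tau-L_j]$, $0\le j<K$, lie in $[\tau/2,\tau]$ and do not overlap. Hence, for some $L=L_j\ge\log\tau$,

$$\int_{\tau-L^9}^{\tau-L}D\le\frac EK. \tag{3.6}$$

Let $a$ minimize $\rho$ on $[\tau-L^9,\tau-L^3]$ and let $b$ minimize $\rho$ on $[\tau-L^3,\tau-L]$. Since $D\ge\gamma_0\rho^2/R$ on $[0,\tau]$,

$$\rho(a)=O\big(R^{1/2}L^{-9/2}\big)\qquad\text{and}\qquad\rho(b)=O\big(R^{1/2}L^{-3/2}\big). \tag{3.7}$$

Put $h=\tau-L-b\in[0,L^3]$. Applying items (ii), (iii), and (ii) of Lemma 3.1 in turn, together with (3.6), we get

$$\begin{aligned}
\|x(a+h)-x(a)\|^2&\le c\big(RL^3\rho(a)+E\big),\\
\|x(\tau-L)-x(b)\|^2&\le\|x(a+h)-x(a)\|^2+c\sqrt R\,E/K,\\
\|x(\tau)-x(b)\|^2&\le\|x(\tau-L)-x(b)\|^2+c\big(RL\rho(b)+E\big).
\end{aligned}$$

By (3.5) and (3.7), it follows that

$$\|x_n-x(b)\|^2=O\big(E+R^{3/2}(\log\tau)^{-1/2}\big)\to0.$$

In addition, $b\to+\infty$ and $\rho(b)\to0$ as $n\to+\infty$. Lemma 3.1(i) and Lemma 2.2(ii) complete the proof. $\square$

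The selection of a scale carrying little energy in (3.6) is akin to the hole-filling technique of elliptic regularity theory [18].

### 3.3 Convergence under an interiority condition

**Theorem 3.3** *Suppose that the parameters are shared, that $\sum_n\gamma_n^2=+\infty$, and that (1.6) holds. Then every orbit of Algorithm 1.1 converges weakly to a point in $S$.*

*Proof.* The operator $B=\sum_iA_i$ is maximal monotone. Let $p$ belong to the set in (1.6). By Lemma 2.1(ii), there are $\varepsilon>0$ and $M$ such that $A_1p$ and all the sets $A_i(p+h)$, for $i\ge2$ and $\|h\|\le\varepsilon$, contain a point of norm at most $M$. If $v_i\in A_iy$ and $v=\sum_iv_i$, monotonicity against these points gives

$$\varepsilon\sum_{i=2}^m\|v_i\|\le\langle y-p\mid v\rangle+mM(\|y-p\|+\varepsilon).$$

Thus $\sum_i\|v_i\|$ is bounded by a constant $C$ when $(y,v)$ ranges over a bounded subset of $\operatorname{gr}B$. For such pairs, (3.3) yields

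$$\langle x(t)-y\mid\dot x(t)+v\rangle\le2\gamma(t)\rho(t)\big(\rho(t)+C\big). \tag{3.8}$$

Let $y(\cdot)$ be a Lipschitz curve with $(y,-\dot y)$ almost everywhere in this subset. Integration and Cauchy-Schwarz give

$$\int_s^t\gamma\le1\quad\Rightarrow\quad\|x(t)-y(t)\|^2\le\|x(s)-y(s)\|^2+4E(s)+4C\sqrt{E(s)}. \tag{3.9}$$

For large $n$, take the shortest block of indices ending at $n-1$ over which the numbers $\omega\lambda_j\gamma_j^2$ sum to at least $1$. Let $k$ minimize $\rho_j$ on this block. Define $l$ in the same way from the shortest such block beginning at $n$. Then, as $n\to+\infty$,

$$k\to+\infty,\qquad\rho_k\to0,\qquad\rho_l\to0,\qquad\int_{t_{k+1}}^{t_n}\gamma\le1,\qquad\int_{t_n}^{t_l}\gamma\le1.$$

The function $r(x)=\|x-J_Bx\|$ is $1$-Lipschitz, and $r(y)\le\|v\|$ whenever $v\in By$. Taking $t=t_k$, $y=J_Bx_k$, and $v=x_k-y$ in (3.8) shows that $r(x_k)\to0$. Hence $r(x_{k+1})\to0$.

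Let $y(\cdot)$ be the curve of Lemma 2.1(iii) for $B$, started from $J_Bx_{k+1}$ at time $t_{k+1}$. Its speed is at most $r(x_{k+1})$, and by monotonicity its distance to any point of $S$ is nonincreasing. So (3.9) applies with $C$ independent of $n$, and $x_n-y(t_n)\to0$. Since $r(y(t))\le r(x_{k+1})$ for almost all, hence all, $t\ge t_{k+1}$, we conclude that $r(x_n)\to0$.

Now suppose that $x_n\rightharpoonup y$ along a subsequence. Then $0\in By$ by Lemma 2.1(ii). By Lemma 3.1(i), we may also assume that $x_l\rightharpoonup z\in S$. Lemma 2.2(i) gives

$$\|x_l-y\|^2-\|x_n-y\|^2=\|x_l-z\|^2-\|x_n-z\|^2+2\langle x_l-x_n\mid z-y\rangle\to2\|z-y\|^2.$$

By (3.9) for the constant curve $y$, this limit is at most $0$. Thus $y=z\in S$, and Lemma 2.2(ii) applies. $\square$

## 4 Divergence with shared parameters

In sections 4 and 5, $\mathcal H$, $(\alpha_n)_{n\in\mathbb N}$, and $(\beta_n)_{n\in\mathbb N}$ are as in Theorem 1.2. After rescaling the operators we may assume that $\alpha_0=1$, so that $\alpha_n\le1\le\beta_n$.

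**Theorem 4.1** *Suppose that (1.5) fails. Then, for either form of Algorithm 1.1, there exist maximal monotone operators with $0\in S$, shared parameters satisfying (1.4), and an orbit with $\lambda_n\equiv1$ and $e_n\equiv0$ that does not converge weakly. In the cyclic form the iteration can be taken to be $x_{n+1}=P_VJ_{\gamma_nA_2}x_n$, where $V$ is a closed hyperplane through $0$.*

As in the known examples of weak but not strong convergence [2, 5, 11, 12], we prescribe a path and fit the operators to it. Here the path must keep returning to one fixed direction, and it must do so quickly after long periods of slow motion. The acceleration will come from oscillations of the parameters. Its design borrows two classical engineering ideas: reflection coefficients of transmission lines, and pulse compression by Hadamard codes.

### 4.1 From curves to orbits

A *profile* is a continuous function $\gamma\colon\mathbb R\to\,]0,+\infty[$ such that $\gamma(t)\le1$ for some arbitrarily large $t$. It determines *nodes* and parameters by

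$$t_0=0,\qquad t_{n+1}=\min\{t>t_n\mid t-t_n=\gamma(t)\},\qquad\gamma_n=\gamma(t_{n+1}). \tag{4.1}$$

The minimum exists by the intermediate value theorem. We have $t_n\to+\infty$ because $\gamma$ is locally bounded away from $0$. Moreover, $t-t_n\le\gamma(t)$ on $[t_n,t_{n+1}]$. In particular,

$$(\forall t>0)\quad[t-\gamma(t),t[\ \text{ contains a node.} \tag{4.2}$$

For a $C^2$ curve $w$ in a separable Hilbert space and a function $\kappa\colon\mathbb R\to[0,+\infty[$, set

$$\Phi_{w,\kappa}(s,t)=\langle\dot w(s)\mid w(t)\rangle+\langle w(s)\mid\dot w(t)\rangle+\big(\gamma(s)+\gamma(t)\big)\kappa(s)\kappa(t).$$

The *cost* of $w$ is $\int_{\mathbb R}\gamma\|\ddot w\|$.

**Lemma 4.2** *Let $w$ take its values in a closed subspace $\mathcal X\subset\mathcal H$ of codimension at least $2$. Suppose that $\Phi_{w,\kappa}(s,t)\ge0$ and $\Phi_{w,\kappa}(t,t)=0$ for all $s,t\ge0$. Then there are operators as described in Theorem 4.1 such that the unrelaxed error-free orbit from $x_0=w(0)$, with parameters (4.1), satisfies $\sup_n\|x_n-w(t_n)\|\le\int_{\mathbb R}\gamma\|\ddot w\|$.*

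*Proof.* Take unit vectors $z_1,\dots,z_m\in\mathcal X^\perp$ with sum $0$ and, for $t\ge0$, set

$$y_i(t)=w(t)-\gamma(t)\kappa(t)z_i\qquad\text{and}\qquad u_i(t)=-\dot w(t)+\kappa(t)z_i.$$

Then $\langle y_i(s)\mid u_i(t)\rangle+\langle y_i(t)\mid u_i(s)\rangle=-\Phi_{w,\kappa}(s,t)$. Therefore $\langle y_i(t)\mid u_i(t)\rangle=0$ and

$$\langle y_i(s)-y_i(t)\mid u_i(s)-u_i(t)\rangle=\Phi_{w,\kappa}(s,t)\ge0.$$

So there is a maximal monotone operator $A_i$ whose graph contains $(0,0)$ and all the pairs $(y_i(t),u_i(t))$. It satisfies $J_{\gamma(t)A_i}(w(t)-\gamma(t)\dot w(t))=y_i(t)$.

In the barycentric form we use these operators. In the cyclic form we keep $A_2$, replace $A_1$ by $N_V$ with $V=\{z_2\}^\perp$, and replace the others by $0$. In both cases $T_n(w(t_{n+1})-\gamma_n\dot w(t_{n+1}))=w(t_{n+1})$. Nonexpansivity and Taylor's formula give

$$\|x_{n+1}-w(t_{n+1})\|\le\|x_n-w(t_n)\|+\int_{t_n}^{t_{n+1}}(t-t_n)\|\ddot w(t)\|\,dt.$$

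Since $t-t_n\le\gamma(t)$ in the integral, summing gives the claim. $\square$

### 4.2 Links

A *signal* is a smooth compactly supported function from $\mathbb R$ to a Euclidean space.

**Definition 4.3** *A link from a signal $f$ to a signal $g$ is a compactly supported pair $(w,\kappa)$ such that*

$$(\forall(s,t)\in\mathbb R^2)\quad\Phi_{w,\kappa}(s,t)\ge\langle f(s)\mid f(t)\rangle-\langle g(s)\mid g(t)\rangle, \tag{4.3}$$

*with equality when $s=t$.*

This property involves $\gamma$ only where $\kappa\ne0$. It is unaffected if a linear isometry is applied to the values of $f$ or of $g$.

Links can be *concatenated*. If $(w_1,\kappa_1)$ links $f$ to $g$ and $(w_2,\kappa_2)$ links $g$ to $h$, then, by Cauchy-Schwarz, $(w_1\oplus w_2,\sqrt{\kappa_1^2+\kappa_2^2})$ links $f$ to $h$. Its cost is at most the sum of the two costs.

**Lemma 4.4** *Let $f=(f_i)_{1\le i\le F}$ be a signal.*

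*(i) (Delay) Let $d_i\ge0$, $w(t)=(f_i(t-\cdot))_i\in\bigoplus_iL^2[0,d_i]$, and $\kappa=0$. This pair links $f$ to $(f_i(\cdot-d_i))_i$, and $\|\ddot w(t)\|\le\|\ddot f\|_{L^2}$.*

*(ii) (Modulation) Let $Z>0$ and $r=(\gamma-Z)/(\gamma+Z)$, and suppose that $rf$ is smooth. Then $w=0$ and $\kappa=\sqrt{2Z}\,\|f\|/(\gamma+Z)$ form a link from $f$ to $rf$.*

*Proof.* (i): $\Phi_{w,0}(s,t)=-\sum_i\int_0^{d_i}\partial_\xi\big(f_i(s-\xi)f_i(t-\xi)\big)\,d\xi$. (ii): Use Cauchy-Schwarz and the identity

$$1-r(s)r(t)=\frac{2Z\big(\gamma(s)+\gamma(t)\big)}{(\gamma(s)+Z)(\gamma(t)+Z)}.\qquad\square$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,+\infty[$. For $\delta\in\,]0,1/4]$, let $\phi_\delta(\xi)=\chi(\xi/\delta)\chi((1-\xi)/\delta)$. This function is supported in $[0,1]$, equals $1$ on $[\delta,1-\delta]$, and satisfies $\|\phi_\delta'\|_{L^2}+\|\phi_\delta''\|_{L^2}\le c\delta^{-2}$. In the rest of this section, $c$ denotes constants depending only on $\chi$.

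The *pulse* of amplitude $a\in\,]0,1]$, starting time $\tau$, and width $\ell>0$ is

$$[a,\tau,\ell,\delta]\colon t\mapsto a\ell^{-1/2}\phi_\delta\big((t-\tau)/\ell\big).$$

Each link in the next three lemmas vanishes before its first pulse starts and after its second pulse ends.

**Lemma 4.5 (Stretching)** *Let $L\ge\ell$. For some $\tau'\ge\tau+\ell+L$, there is a link $(w,0)$ from $[a,\tau,\ell,\delta]$ to $[a,\tau',L,\delta]$ with $\int\|\ddot w\|\le c/(\delta^2\ell)$.*

*Proof.* Let $\theta$ be the inverse of the function $\vartheta\mapsto\tau+\int_0^\vartheta(\ell+(L-\ell)\chi(\xi-2))\,d\xi$, and define $\tau'$ by $\theta(\tau')=4$. Then $\theta$ is concave, $\dot\theta=1/\ell$ where $\theta\le2$, and $\dot\theta=1/L$ where $\theta\ge3$. The two pulses are $f=a\ell^{-1/2}\phi_\delta(\theta)$ and $g=aL^{-1/2}\phi_\delta(\theta-4)$. Set $w(t)=a\phi_\delta(\theta(t)-\cdot)\in L^2[0,4]$ and take $s\le t$.

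If $\theta(t)\le2$ or $\theta(s)\ge3$, then $\dot\theta(s)=\dot\theta(t)$, and the computation in Lemma 4.4(i) gives equality in (4.3).

Otherwise $f(t)=g(s)=0$, so the right-hand side of (4.3) is $0$. Put $h=\theta(t)-\theta(s)$. If $h\ge1$, the left-hand side is also $0$. If $h<1$, then $\theta(s)$ and $\theta(t)$ lie in $[1,4]$, and

$$\Phi_{w,0}(s,t)=a^2\big(\dot\theta(t)-\dot\theta(s)\big)\Lambda'(h),\qquad\text{where}\quad\Lambda(h)=\int_{\mathbb R}\phi_\delta(\xi)\phi_\delta(\xi+h)\,d\xi.$$

The upper level sets of $\phi_\delta$ are concentric intervals, so $\Lambda$ is nonincreasing on $[0,+\infty[$. Hence $\Phi_{w,0}(s,t)\ge0$, with equality if $s=t$.

Finally, $\|\ddot w\|\le c\delta^{-2}(\dot\theta^2+|\ddot\theta|)$, and $w$ vanishes unless $0\le\theta\le5$. The integral of $\dot\theta^2+|\ddot\theta|$ over this range is at most $6/\ell$. $\square$

The key point of the next lemma is that the loss of amplitude does not depend on the compression factor $F$.

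**Lemma 4.6 (Compression)** *Let $[a,\tau,L,\delta]$ be a pulse, $F$ a power of $2$, $\delta'\in\,]0,1/4]$, and $\nu>0$. Set $\ell=(1-2\delta)L/F$ and $\tau'=\tau+(F+3)L$. There is a continuous function $\gamma\colon[\tau,\tau'+\ell]\to[\nu,\nu/\delta'^2]$, equal to $\nu$ outside $]\tau+L,\tau'[$, for which $[a,\tau,L,\delta]$ is linked to a pulse $[a',\tau',\ell,\delta']$ with*

$$a-2\delta-2\delta'\le a'\le a\qquad\text{and}\qquad\int\|\ddot w\|\le\frac{cF^2}{\ell\min\{\delta,\delta'\}^2}.$$

*Proof.* Let $H$ be a Sylvester-Hadamard matrix of order $F$, so that $H_{ji}=\pm1$ and $F^{-1/2}H$ is orthogonal. Set

$$p=[a,\tau,L,\delta],\qquad\psi=\phi_{\delta'}(\cdot/\ell),\qquad\sigma_i=\tau+\delta L+(i-1)\ell\quad(1\le i\le F).$$

The supports of the functions $\psi(\cdot-\sigma_i)$ do not overlap, and $p=aL^{-1/2}$ on each of them.

Let $r_0=(1-\delta')/(1+\delta')$. On $[\tau+2L,\tau+(F+2)L]$, define

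$$r(t)=r_0\sum_{i,j=1}^FH_{ji}\,\psi\big(t-\sigma_i-(j+1)L\big).$$

Put $r=-r_0$ outside $]\tau+L,\tau'[$, and interpolate affinely on the two remaining intervals. Then $|r|\le r_0$. With $Z=\nu/\delta'$, the function $\gamma=Z(1+r)/(1-r)$ has the stated properties, and $r=(\gamma-Z)/(\gamma+Z)$.

Let $b=r_0aL^{-1/2}$. We pass from $p$ through the following signals:

$$\begin{aligned}
&\big(F^{-1/2}p\big)_j&&\text{(isometry)},\\
&\big(F^{-1/2}p(\cdot-(j+1)L)\big)_j&&\text{(delay)},\\
&\Big(bF^{-1/2}\textstyle\sum_iH_{ji}\,\psi(\cdot-\sigma_i-(j+1)L)\Big)_j&&\text{(modulation)},\\
&\Big(bF^{-1/2}\textstyle\sum_iH_{ji}\,\psi(\cdot-\sigma_i-(F+1)L)\Big)_j&&\text{(delay)},\\
&\big(b\,\psi(\cdot-\sigma_i-(F+1)L)\big)_i&&\text{(isometry)},\\
&\big(b\,\psi(\cdot-\tau')\big)_i&&\text{(delay)}.
\end{aligned}$$

The last signal is an isometric image of $b\sqrt F\,\psi(\cdot-\tau')=[a',\tau',\ell,\delta']$, where

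$$a'=ar_0\sqrt{1-2\delta}\ge a(1-2\delta')(1-2\delta).$$

Only the three delays contribute to $w$. The second derivatives of their inputs have $L^2$ norm at most $c\ell^{-2}\min\{\delta,\delta'\}^{-2}$. Since $w$ vanishes outside $[\tau,\tau'+\ell]$, which has length at most $9F^2\ell$, Lemma 4.4(i) gives the bound. $\square$

**Lemma 4.7 (Damping)** *Suppose that $\gamma=\nu$ on $[\tau,\tau+4\ell]$. Define $v(t)\in L^2[0,3]$ and $\kappa(t)$ by*

$$v(t)(\xi)=ae^{-\delta\xi}\phi_\delta\Big(\frac{t-\tau}\ell-\xi\Big)\qquad\text{and}\qquad\kappa(t)=\sqrt{\frac\delta{\nu\ell}}\,\|v(t)\|. \tag{4.4}$$

*Then $(v,\kappa)$ links $f=[a,\tau,\ell,\delta]$ to $g=[ae^{-3\delta},\tau+3\ell,\ell,\delta]$. Moreover, $\|v(t)\|\le1$, and both $\sup\|\dot v\|$ and $\int\|\ddot v\|$ are at most $c/(\delta^2\ell)$.*

*Proof.* Integration by parts in $\xi$ gives

$$\Phi_{v,\kappa}(s,t)=f(s)f(t)-g(s)g(t)+\frac{2\delta}\ell\big(\|v(s)\|\,\|v(t)\|-\langle v(s)\mid v(t)\rangle\big).$$

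This proves (4.3), with equality for $s=t$. The bounds follow from those on $\phi_\delta$. $\square$

### 4.3 Proof of Theorem 4.1

By assumption,

$$\alpha_n\to0\qquad\text{and}\qquad\varlimsup\frac{\beta_n}{\alpha_n(\log\log n)^2}=+\infty. \tag{4.5}$$

Set $\eta_j=2^{-j-6}$ and $\ell_j=2^{10j}\ell_0$, where $\ell_0\ge2^{50}$ will be chosen in Step 2. Let $N_0=0$ and $\nu_0=1$. By (4.5), we can choose integers $3\le N_1<N_2<\cdots$ such that $\nu_j=\alpha_{N_j}$ and $K_j=\lceil6\log\log N_j\rceil$ satisfy

$$\nu_j\le\nu_{j-1}\Big(\frac{\eta_j}{16\ell_j}\Big)^2\qquad\text{and}\qquad\nu_j\frac{K_j^2}{\eta_j^2}\le\beta_{N_j}. \tag{4.6}$$

*Step 1: A chain of links.* We construct pulses $q_j=[a_j,\tau_j+3\ell_j,\ell_j,\eta_j]$ and links from $q_{j-1}$ to $q_j$. At the same time we define $\gamma$ up to time $s_j=\tau_j+4\ell_j$, with $\gamma=\nu_j$ on $[\tau_j,s_j]$. Start with $a_0=1$, $s_0=0$, and $\gamma=1$ on $]-\infty,0]$.

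Let $j\ge1$, and write $K=K_j$ and $\eta=\eta_j$. Set

$$\delta_k=\eta\max\{2^{-k},1/K\}\quad(0\le k<K)\qquad\text{and}\qquad\delta_K=2\eta=\eta_{j-1}.$$

Let $L_0=\ell_j$. For $0\le k<K$, let $F_k$ be the largest power of $2$ not exceeding $L_k^{1/4}$, and set $L_{k+1}=F_kL_k/(1-2\delta_{k+1})$. Then

$$L_{k+1}\ge L_k^{6/5}\ge2^{10}L_k. \tag{4.7}$$

Since $(6/5)^K\ge\log N_j$, we get $L_K\ge N_j^2\ge N_j+2$. Now concatenate the following links.

(a) Stretch $q_{j-1}$ to width $L_K$. The new pulse starts at a time $s_j'+1$, where $s_j'\ge s_{j-1}+N_j+1$. Let $\gamma=\nu_{j-1}$ on $[s_{j-1},s_j']$, and let it decrease affinely to $\nu_j$ on $[s_j',s_j'+1]$.

(b) For $k=K-1,\dots,0$, apply Lemma 4.6 with $F=F_k$ and $\nu=\nu_j$ to pass from $(L_{k+1},\delta_{k+1})$ to $(L_k,\delta_k)$. Consecutive prescriptions of $\gamma$ both equal $\nu_j$ where they overlap. Let $\tau_j$ be the starting time of the last pulse, which has $(L_0,\delta_0)=(\ell_j,\eta_j)$.

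(c) Set $\gamma=\nu_j$ on $[\tau_j,s_j]$ and apply Lemma 4.7. Call the resulting curve $v_j$ and the resulting pulse $q_j$.

This defines a profile $\gamma$. Let $(w,\kappa)$ be the concatenation of all the links, of which only finitely many are nonzero on any bounded interval. Since $q_0$ vanishes on $[0,+\infty[$ and $\tau_j\to+\infty$,

$$(\forall s,t\ge0)\quad\Phi_{w,\kappa}(s,t)\ge0\quad\text{and}\quad\Phi_{w,\kappa}(t,t)=0. \tag{4.8}$$

*Step 2: Amplitudes and cost.* Since $\sum_{k=0}^K\delta_k\le5\eta$, the amplitude decreases by at most $20\eta$ in (b). It decreases by at most $3\eta$ in (c). As $\sum_{j\ge1}\eta_j=1/64$, all amplitudes lie in $[1/2,1]$.

In stage $k$ of (b) we have $\gamma\le4^k\eta^{-2}$, $\min\{\delta_k,\delta_{k+1}\}\ge2^{-k-1}\eta$, and, by (4.7),

$$F_k^2/L_k\le L_k^{-1/2}\le32^{-k}\ell_j^{-1/2}.$$

This stage therefore costs at most $c\,2^{-k}\eta_j^{-4}\ell_j^{-1/2}$. On the supports of (a) and (c) we have $\gamma\le1$, so they cost at most $c/(\eta_{j-1}^2\ell_{j-1})$. Summing over $k$ and $j$, the cost of $w$ is at most $c\ell_0^{-1/2}$, whatever the integers $N_j$ are. We choose $\ell_0$ so large that

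$$\int_{\mathbb R}\gamma\|\ddot w\|\le\frac1{10}\qquad\text{and}\qquad\sup_{j,t}\|\dot v_j(t)\|\le1. \tag{4.9}$$

*Step 3: The parameters satisfy (1.4).* On $[0,s_1']$ we have $\gamma=1$. On $[s_j',s_{j+1}']$ we have $\gamma\in[\alpha_{N_j},\beta_{N_j}]$, by (4.6) and because $\delta_k\ge\eta_j/K_j$.

Since $\gamma\le1$ on $[s_{j-1},s_j']$, (4.2) shows that at least $N_j+1$ nodes precede $s_j'$. Thus $t_{n+1}\in[s_j',s_{j+1}']$ implies $n\ge N_j$, and then $\gamma_n\in[\alpha_{N_j},\beta_{N_j}]\subset[\alpha_n,\beta_n]$.

*Step 4: Making the curve return.* Split each $v_j$ according to $L^2[0,3]=L^2[1,2]\oplus L^2([0,1]\cup[2,3])$, and call the first component $\hat v_j$. Both $\hat v_j$ and its derivative vanish outside $I_j=\,]\tau_j+\ell_j,\tau_j+3\ell_j[$. On $I_j$, all links other than the $j$th damping link vanish.

In $w$, the curves $\hat v_j$ take their values in mutually orthogonal copies of $L^2[1,2]$. Let $\tilde w$ be obtained by replacing all of them with the single component $\sum_j\hat v_j$, in one copy of $L^2[1,2]$. Since the intervals $I_j$ are disjoint, the cost is unchanged. Furthermore, $\Phi_{\tilde w,\kappa}(s,t)=\Phi_{w,\kappa}(s,t)$ unless $s$ and $t$ lie in two different intervals $I_j$.

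So let $s\in I_i$ and $t\in I_j$, with $i<j$. By (4.4) and Step 2, the function $v_j(t)$ is at least $1/2$ on an interval of length $1/2$. Hence $\kappa(t)^2\ge\eta_j/(8\nu_j\ell_j)$, and likewise for $s$. From (4.6) we get

$$\big(\gamma(s)\kappa(s)\kappa(t)\big)^2\ge\frac{\nu_i}{\nu_j}\cdot\frac{\eta_i\eta_j}{64\,\ell_i\ell_j}\ge\frac{\nu_{j-1}}{\nu_j}\Big(\frac{\eta_j}{8\ell_j}\Big)^2\ge4.$$

The two scalar products in $\Phi_{\tilde w,\kappa}(s,t)$ are each at least $-1$, by (4.9) and Lemma 4.7. Therefore $\Phi_{\tilde w,\kappa}(s,t)\ge0$, and (4.8) holds for $(\tilde w,\kappa)$.

*Step 5: Conclusion.* Identify the separable space containing $\tilde w$ with a subspace of $\mathcal H$ of codimension at least $2$. Lemma 4.2 provides operators and an orbit with $\sup_n\|x_n-\tilde w(t_n)\|\le1/10$.

Let $z$ be the constant function $1$ in the common copy of $L^2[1,2]$. It is a unit vector. By (4.4),

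$$\langle\tilde w(t)\mid z\rangle=0\ \text{ on }[\tau_j,\tau_j+\ell_j],\qquad\langle\tilde w(t)\mid z\rangle\ge\tfrac14\ \text{ on }\big[\tau_j+\tfrac74\ell_j,\tau_j+\tfrac94\ell_j\big].$$

By (4.2), both intervals contain nodes. Thus $\varliminf\langle x_n\mid z\rangle\le1/10<3/20\le\varlimsup\langle x_n\mid z\rangle$, and the orbit does not converge weakly. $\square$

## 5 Operator-dependent parameters

When the parameters are not shared, a much simpler construction suffices. The device of moving along an orthonormal sequence with summable errors is familiar from products of projections [14].

**Proposition 5.1** *Suppose that $\alpha_n\to0$. Then, for either form of Algorithm 1.1, there exist compact skew-adjoint linear operators $A_1,\dots,A_m$, parameters satisfying (1.4), and an orbit with $\lambda_n\equiv1$ and $e_n\equiv0$ that does not converge weakly.*

*Proof.* Here $c$ denotes constants depending only on $m$. Let $(b_k)_{k\in\mathbb N}$ be orthonormal, let $M\ge1$ be an integer, and set

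$$W_k=\langle\cdot\mid b_k\rangle b_{k+1}-\langle\cdot\mid b_{k+1}\rangle b_k\qquad\text{and}\qquad\theta_k=2^{-k-M}\pi.$$

With $\omega$ as in (2.1), define

$$Q_0=\sum_{k\text{ even}}\theta_kW_k,\qquad Q_1=\sum_{k\text{ odd}}\theta_kW_k,\qquad A_1=\frac{2Q_0-Q_1}{3\omega},\qquad A_2=\frac{2Q_1-Q_0}{3\omega}.$$

For $i\ge3$, let $A_i=0$ and $\gamma_{i,n}\equiv1$.

Let $y$ be a unit vector in $\operatorname{span}\{b_k,b_{k+1}\}$, so that $\|A_iA_{i'}y\|\le c\theta_k^2$ for all $i,i'$. Let $h=2^{-j}$ with $j\ge1$. Take $(\gamma_{1,n},\gamma_{2,n})=(2h,h)$ if $k$ is even and $(h,2h)$ if $k$ is odd. Then $\omega\sum_i\gamma_{i,n}A_iy=h\theta_kW_ky$. The identities $J_{\gamma A}=\mathrm{Id}-\gamma J_{\gamma A}A=\mathrm{Id}-\gamma A+\gamma^2J_{\gamma A}A^2$ give

$$\|T_ny-\exp(-h\theta_kW_k)y\|\le ch^2\theta_k^2.$$

Consequently, $\pi/(2h\theta_k)\in\mathbb N$ such iterations perform a quarter turn in this plane, with an error of at most $ch\theta_k$. A quarter turn exchanges $b_k$ and $b_{k+1}$ up to sign.

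Choose $n_1<n_2<\cdots$ with $\alpha_{n_j}\le2^{-j}$. Start from $x_0=b_0$ and perform $n_1$ iterations with all parameters equal to $1$. This moves the point by at most $cn_1\theta_0$. Then, in round $j=1,2,\dots$, use quarter turns with $h=2^{-j}$ to descend to $\pm b_0$ and then climb to $\pm b_{n_{j+1}}$. Round $j$ begins at an index at least $n_j$, and its parameters lie in $[2^{-j},1]$. Hence (1.4) holds.

By nonexpansivity, the accumulated error is at most $cn_1\theta_0+c\sum_{j,k}2^{-j}\theta_k$. This is less than $1/4$ if $M$ is large. Thus $|\langle x_n\mid b_0\rangle|$ is infinitely often at least $3/4$ and infinitely often at most $1/4$. $\square$

*Proof of Theorem 1.2.* (i): Sufficiency follows from Lemma 2.2(ii) and Lemma 2.3, and necessity from Proposition 5.1.

(ii): Under (1.4) we have $R_n\le\beta_n/\alpha_n$. Sufficiency thus follows from (i) and Theorem 3.2. Necessity is Theorem 4.1.

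(iii): Sufficiency is Theorem 3.3. For necessity we use the classical rotation example (see [7]). Suppose that $\sum_n\alpha_n^2<+\infty$, and take $\gamma_n=\alpha_n$, $A_1=\cdots=A_m=W_0$, $\lambda_n\equiv1$, $e_n\equiv0$, and $x_0=b_0$. Then (1.6) holds. The orbit stays in the plane $\operatorname{span}\{b_0,b_1\}$, which meets $S$ only at $0$. On this plane each resolvent multiplies the norm by $(1+\alpha_n^2)^{-1/2}$, so $\inf_n\|x_n\|>0$. The orbit therefore does not converge weakly to a point in $S$. $\square$
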